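# Stacking recycled inequalities for robust combinatorial optimization with budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Büsing, Gersing, and Koster showed how to recycle a valid knapsack inequality of a 0-1 problem into a valid inequality for its robust counterpart under budgeted uncertainty, and they determined the dimension of the resulting face. Recycled inequalities often define facets. Nevertheless, all of them together may recover only a fraction $1/n$ of the difference between the robust and the nominal optimum.

We show that recycling is the first step of a procedure that can be repeated: a recycled inequality with suitably shifted deviations can be stacked onto another valid inequality of the robust problem. For every nominal problem, we determine the dimension of the resulting face and characterize when it is a facet, provided that the two inequalities share no deviation value. The earlier theorem is the case in which one stacks onto a non-negativity constraint. We then consider the closure of all inequalities obtained by repeated stacking from valid nominal inequalities. It approximates the robust convex hull within a factor of $e/(e-1)$ in the robustness variables, and this factor is best possible. In particular, the fraction $1/n$ improves to $1-1/e$. For independence systems, we also give explicit facets and a subfamily that can be separated with a longest path computation.

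**Keywords** Robust optimization · Combinatorial optimization · Integer programming · Polyhedral combinatorics

## 1 Introduction

The costs of a combinatorial optimization problem are rarely known exactly when a decision has to be made. The budgeted uncertainty model of Bertsimas and Sim [1, 2] is widely used to protect against such errors, as it leads to a compact mixed-integer linear program. The linear relaxation of this program is weak, which motivates the search for strong valid inequalities.

Let $X=\{x\in\{0,1\}^n \mid Ax\le b\}$ be non-empty and consider the *nominal* problem

$$\text{(NOM)}\qquad \min\{c^\top x \mid x\in X\}.$$

Each cost $c_i$, $i\in[n]=\{1,\dots,n\}$, may increase by a fraction of its *deviation* $\hat c_i\ge0$, and these fractions sum to at most $\Gamma\in[0,n]$. Minimizing the worst-case cost amounts to solving

$$\text{(ROB)}\qquad \min\Big\{c^\top x+\Gamma z+\sum_{i\in[n]}p_i \;\Big|\; (x,p,z)\in\mathcal P^{\mathrm{ROB}},\ x\in\{0,1\}^n\Big\},$$

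where

$$\mathcal P^{\mathrm{ROB}}=\big\{(x,p,z)\in[0,1]^n\times\mathbb R^{n+1}_{\ge0}\;\big|\; Ax\le b,\ \ p_i+z\ge\hat c_ix_i\ \ \forall i\in[n]\big\}.$$

We write $Y$ for the set of feasible solutions to ROB and define the polyhedra $\mathcal C^{\mathrm{NOM}}=\operatorname{conv}(X)$ and $\mathcal C^{\mathrm{ROB}}=\operatorname{conv}(Y)$. The dimension of a set is that of its affine hull, with $\dim(\emptyset)=-1$. We have $\dim(\mathcal C^{\mathrm{ROB}})=\dim(\mathcal C^{\mathrm{NOM}})+n+1$ by [3, Lemma 1].

Büsing, Gersing, and Koster [3] transfer inequalities from $\mathcal C^{\mathrm{NOM}}$ to $\mathcal C^{\mathrm{ROB}}$ as follows. Call $\pi\in\mathbb R^n_{\ge0}$ a *block* if $\pi^\top x\le1$ holds on $X$ and $\hat c_i>0$ holds on the support $S=\{i\mid\pi_i>0\}$. Blocks are the recyclable, uncertainty-exclusive inequalities of [3], scaled to right-hand side one. (A right-hand side of zero only occurs for variables that vanish on $X$.) For every block, the *recycled inequality*

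$$z+\pi^\top p\ge\sum_{i\in S}\pi_i\hat c_ix_i \tag{1}$$

is valid for $\mathcal C^{\mathrm{ROB}}$. The main theorem of that paper [3, Theorem 3] states that its face has dimension

$$\dim\big(\operatorname{proj}_S\{x\in X\mid\pi^\top x=1\}\big)+\dim(\mathcal C^{\mathrm{NOM}})+1+n-|S|. \tag{2}$$

Another family in the same variables is due to Atamtürk [4]. For indices with $0<\hat c_{i_1}<\dots<\hat c_{i_m}$ and with $\hat c_{i_0}:=0$, it reads

$$z+\sum_{j\in[m]}p_{i_j}\ge\sum_{j\in[m]}(\hat c_{i_j}-\hat c_{i_{j-1}})\,x_{i_j}. \tag{3}$$

Both families together can still be far from describing $\mathcal C^{\mathrm{ROB}}$.

**Example 1** Let $X=\{x\in\{0,1\}^n\mid\sum_i x_i\ge1\}$, $c\equiv0$, $\hat c\equiv1$, and $\Gamma=1$. The nominal optimum is $0$ and the robust optimum is $1$. The point $(x,p,z)=(\frac1n\mathbf 1,0,\frac1n)$ has value $\frac1n$ and satisfies $x\in\mathcal C^{\mathrm{NOM}}$. It is a convex combination of $(\mathbf 1,0,1)$ and the origin, so it satisfies every inequality that is valid without nominal constraints, including (3). It also satisfies all recycled inequalities, since $\mathbf 1\in X$ implies $\sum_i\pi_i\le1$ for every block.

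The partially recycled inequalities of [3, Proposition 4] do not cut it off either. Their lifting coefficients are non-positive, and here the positive coefficients of a valid inequality $\pi^\top x\le\pi_0$ with $\pi_0\ge0$ sum to at most $\pi_0$.

Other approaches to strengthening ROB include the submodular cuts of Joung and Park [5] and the bilinear formulation of [6], from which (1) is derived. Atamtürk [4] gives an extended formulation that is tight whenever the nominal formulation is tight, at the cost of many additional variables. Like [3], we only consider inequalities in the original variables. Our construction is related to the mixing procedure of Günlük and Pochet [7], to the star inequalities of Atamtürk, Nemhauser, and Savelsbergh [8], and to sequential lifting [9]. Lifting has also been used to obtain facets of submodular epigraphs under cardinality constraints [10] and generalized upper bound constraints [11]. These epigraphs do not contain the variables $p$.

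**Contribution**

We introduce *stacking*, which places a recycled inequality with shifted deviations on top of a valid inequality $z+\mu^\top p\ge\ell(x)$. Both (1) and (3) arise in this way.

Our main theorem (Theorem 2) gives the dimension of the resulting face for arbitrary $X$, assuming that no deviation value occurs in the supports of both $\mu$ and $\pi$. Formula (2) is the case of stacking onto $z\ge0$. For independence systems with distinct positive deviations, the theorem yields a different facet for every subset of $[n]$.

We also determine the worst-case strength of repeated stacking (Theorem 3). If $(x,p,z)\in\mathcal P^{\mathrm{ROB}}$ satisfies all stacked inequalities, then $(x,\rho p,\rho z)\in\mathcal C^{\mathrm{ROB}}$ holds for $\rho=e/(e-1)$, and no smaller constant works for all instances. By Example 1, the corresponding factor for (1) and (3) is at least $n$. This result concerns the full closure, which may use all valid inequalities of $\mathcal C^{\mathrm{NOM}}$. We give a separation procedure only for a subfamily.

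**Outline**

Section 2 introduces stacked inequalities and Section 3 studies their faces. Section 4 determines the strength of their closure. Section 5 treats separation for independence systems.

## 2 Stacking recycled inequalities

We call a valid inequality for $\mathcal C^{\mathrm{ROB}}$ a *base* if it has the form $z+\mu^\top p\ge\ell(x)$ with $\mu\ge0$ and $\ell$ affine. As $p$ can be increased arbitrarily, every valid inequality with a positive coefficient of $z$ is a multiple of a base.

Write $(y)^+=\max\{y,0\}$. For $x\in X$ and $z\ge0$, the constraints on $p$ are equivalent to $p_i\ge(\hat c_i-z)^+x_i$ for all $i\in[n]$, which is the observation behind the bilinear formulation of [6]. Hence, every base satisfies

$$\ell(x)\le t+\sum_{i\in[n]}\mu_i(\hat c_i-t)^+x_i\qquad\text{for all }x\in X,\ t\ge0. \tag{4}$$

Intuitively, a base uses at most $\ell(x)$ units of $z$. The part of $z$ above this level is still available for a recycled inequality, provided that we reduce the deviations accordingly.

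**Theorem 1** *Let $z+\mu^\top p\ge\ell(x)$ be a base and $\pi$ a block with support $S$. For each $i\in S$, let $\tau_i<\hat c_i$ be such that $\ell(x)\le\tau_i$ holds for all $x\in X$ with $x_i=1$. Then*

$$z+(\mu+\pi)^\top p\ge\ell(x)+\sum_{i\in S}\pi_i(\hat c_i-\tau_i)x_i \tag{5}$$

*is valid for $\mathcal C^{\mathrm{ROB}}$.*

**Proof** Let $(x,p,z)\in Y$. Denote the slack of (5) by $\sigma$ and the slack of the base by $\sigma_0\ge0$. With $\eta=\sum_{i\in S}\pi_i\big(p_i-(\hat c_i-z)x_i\big)\ge0$, we have

$$\sigma=\sigma_0+\eta+\sum_{i\in S}\pi_i(\tau_i-z)x_i. \tag{6}$$

Substituting $\sigma_0=z+\mu^\top p-\ell(x)$ gives

$$\sigma=\mu^\top p+\eta+\sum_{i\in S}\pi_i\big(\tau_i-\ell(x)\big)x_i+\big(z-\ell(x)\big)\big(1-\pi^\top x\big). \tag{7}$$

If $z<\ell(x)$, then all terms in (6) are non-negative. Otherwise, all terms in (7) are non-negative. □

Inequality (5) is again a base, so the step can be repeated.

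**Definition 1** We call numbers $\tau_i$ as in Theorem 1 *admissible shifts* and say that (5) is obtained by *stacking* $\pi$ onto the base. A *stacked inequality of height $h$* results from $h$ such steps, starting with $z\ge\ell_0(x)$, where $\ell_0(x)\le0$ is any valid inequality for $\mathcal C^{\mathrm{NOM}}$.

The best shift $\tau_i$ is the optimal value of a nominal problem with $x_i$ fixed to one. Any upper bound on this value that is smaller than $\hat c_i$ may be used instead.

For $\ell_0\equiv0$, one step with zero shifts gives (1), and stacking the unit vectors $e^{i_j}$ with shifts $\hat c_{i_{j-1}}$ gives (3). As there is no sign restriction on the coefficients of $\ell_0$, we can also use non-knapsack inequalities. In Example 1, start with $z\ge1-\sum_ix_i$ and stack $e^1,\dots,e^n$ with zero shifts. These are admissible, because the right-hand side before step $j$ is $1-\sum_{i\ge j}x_i$. The result is $z+\sum_ip_i\ge1$, which closes the gap.

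## 3 Facet-defining stacked inequalities

We fix a base $z+\mu^\top p\ge\ell(x)$ with $B=\{k\mid\mu_k>0\}$, a block $\pi$ with support $S$, and admissible shifts $\tau$. A point of $Y$ is *tight* if it satisfies (5) with equality. For $x\in X$, let $S(x)=\{i\in S\mid x_i=1\}$. We call $x$ *aligned* if $S(x)\neq\emptyset$ and $\ell(x)=\tau_i$ for all $i\in S(x)$.

**Lemma 1** *Let $(x,p,z)\in Y$. If $S(x)=\emptyset$, then the point is tight if and only if $p_S=0$ and it satisfies the base with equality. If $S(x)\ne\emptyset$, then it is tight if and only if*

1. *$x$ is aligned,*
2. *$p_B=0$ and $p_i=(\hat c_i-z)x_i$ for all $i\in S$, and*
3. *$z=\ell(x)$ or $\pi^\top x=1$.*

**Proof** For $S(x)=\emptyset$, equation (6) reads $\sigma=\sigma_0+\pi^\top p$, which proves the first claim. Let $S(x)\ne\emptyset$. The three properties state that all terms in (7) vanish, so they are sufficient. Conversely, a tight point satisfies $z\ge\ell(x)$, since otherwise the last sum in (6) is positive. Then all terms in (7) are non-negative and must vanish. □

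Property 2 confines $z$ to an interval with the endpoints

$$\underline z(x)=\max\big(\{0\}\cup\{\hat c_kx_k\mid k\in B\}\big),\qquad \overline z(x)=\min\{\hat c_i\mid i\in S(x)\}.$$

Choosing $t=\underline z(x)$ in (4) shows

$$\ell(x)\le\underline z(x)\qquad\text{for all }x\in X. \tag{8}$$

The face of (5) is governed by two sets of nominal solutions,

$$\begin{aligned}F&=\{x\in X\mid x\text{ is aligned},\ \pi^\top x=1,\ \underline z(x)<\overline z(x)\},\\ G&=\{x\in X\mid x\text{ is aligned},\ \ell(x)=\underline z(x)\},\end{aligned}$$

and by the part of the face of the base that does not use the block,

$$T_0=\{(x,p_B)\mid (x,p,z)\in Y,\ x_S=0,\ z+\mu^\top p=\ell(x)\}.$$

We combine these sets into $T=T_0\cup\big((F\cup G)\times\{0\}\big)\subseteq X\times\mathbb R^B$.

**Theorem 2** *Assume that $\hat c_i\ne\hat c_k$ for all $i\in S$ and $k\in B$. If $T=\emptyset$, then the face of $\mathcal C^{\mathrm{ROB}}$ induced by (5) is empty. Otherwise, it has dimension*

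$$\dim\big(\operatorname{proj}_S(F)\big)+\dim(T)+1+n-|S|-|B|.$$

*Consequently, (5) is facet-defining if and only if*

$$\dim\big(\operatorname{proj}_S(F)\big)=|S|-1\qquad\text{and}\qquad\dim(T)=\dim(\mathcal C^{\mathrm{NOM}})+|B|.$$

**Proof** The face is the convex hull of the tight points. We first show that $T$ is the image of the tight points under the linear map $\Phi(x,p,z)=(x,p_B)$. Note that the assumption implies $S\cap B=\emptyset$.

If a point of $Y$ with $x_S=0$ satisfies the base with equality, then it remains in $Y$ and retains this property when we set $p_S=0$. By Lemma 1, the tight points with $S(x)=\emptyset$ are therefore mapped onto $T_0$.

Now let $x$ be aligned. A point $(x,p,z)\in Y$ with property 2 exists if and only if $\underline z(x)\le z\le\overline z(x)$. We have $\ell(x)<\overline z(x)$, because $\ell(x)=\tau_i<\hat c_i$ for all $i\in S(x)$. We also have $\underline z(x)\ne\overline z(x)$, by the assumption and because $\overline z(x)>0$. Together with (8), Lemma 1 yields the following.

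- There is a tight point $(x,p,z)$ with $z=\ell(x)$ if and only if $x\in G$.
- If there is a tight point $(x,p,z)$ with $z\ne\ell(x)$, then $x\in F$.
- If $x\in F$, then there is a tight point $(x,p,z)$ for every $z\in[\underline z(x),\overline z(x)]$.

All these points have $p_B=0$, so the image of the tight points is $T$. This settles the case $T=\emptyset$.

For $T\neq\emptyset$, let $V$ be the linear space spanned by the differences of tight points. The dimension of the face is

$$\dim(V)=\dim(T)+\dim(V\cap\ker\Phi).$$

Let $W\subseteq\mathbb R^S$ be the linear span of $\operatorname{proj}_S(F)$. Since $\pi^\top x=1$ holds on $F$, we have $\dim(W)=\dim(\operatorname{proj}_S(F))+1$. The dimension formula thus follows once we show

$$V\cap\ker\Phi=\{(0,p,z)\mid p_B=0,\ p_S\in W,\ z=-\pi^\top p\}, \tag{9}$$

as the space on the right has dimension $\dim(W)+n-|S|-|B|$.

For the inclusion "$\supseteq$", note that a tight point stays tight if we increase $p_i$ for some $i\notin S\cup B$. Hence $(0,e^i,0)\in V$. For $x\in F$, take the two tight points with $z=\underline z(x)$ and $z=\overline z(x)$ that have $p_i=\hat c_i$ for all $i\notin S\cup B$. Their difference is a non-zero multiple of $(0,x_S,-1)$, where $x_S$ is padded with zeros. These vectors span the right-hand side of (9).

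For the inclusion "$\subseteq$", consider the linear map

$$\Psi(x,p,z)=\big(p_i-(\hat c_i-\tau_i)x_i\big)_{i\in S}.$$

By Lemma 1, it vanishes on the tight points with $S(x)=\emptyset$. On the other tight points, it equals $(\ell(x)-z)\,x_S$, which is zero unless $x\in F$. Therefore $\Psi(V)\subseteq W$. For $(0,p,z)\in V\cap\ker\Phi$, this means $p_S\in W$. Moreover, as (5) holds with equality on all tight points, we have $z=-(\mu+\pi)^\top p=-\pi^\top p$. This proves (9).

Finally, we always have $\dim(\operatorname{proj}_S(F))\le|S|-1$ and $\dim(T)\le\dim(\mathcal C^{\mathrm{NOM}})+|B|$. The face has the dimension $\dim(\mathcal C^{\mathrm{NOM}})+n$ of a facet exactly if both bounds are attained. □

To recover (2), take the base $z\ge0$ and $\tau=0$. Then $B=\emptyset$, so the assumption is void. Every $x\in X$ with $S(x)\neq\emptyset$ belongs to $G$, which gives $T=X$, and we have $F=\{x\in X\mid\pi^\top x=1\}$. The choice $\pi=0$ shows that $z\ge0$ is itself facet-defining.

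For packing problems, the condition on $T$ can often be dropped. We call $X$ an *independence system* if it contains all unit vectors and is closed under setting components to zero. In this case, $\mathcal C^{\mathrm{ROB}}$ is full-dimensional.

**Corollary 1** *In the setting of Theorem 2, let $X$ be an independence system. Assume that the base is facet-defining and that $\ell$ does not depend on $x_S$. Then (5) is facet-defining if and only if $\dim(\operatorname{proj}_S(F))=|S|-1$.*

**Proof** The condition is necessary by Theorem 2. For sufficiency, note that the points of $Y$ on the face of the base affinely span the hyperplane $z+\mu^\top p=\ell(x)$, which projects onto the whole space of the variables $(x,p)$. Each of these points stays on the face when we set $x_S=0$. Hence, the affine hull of $T_0$ is $\{(x,p_B)\mid x_S=0\}$. By assumption, $\operatorname{proj}_S(F)$ linearly spans $\mathbb R^S$, and thus $\dim(T)=n+|B|$. □

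For instance, suppose that $X$ is a product of two independence systems, that the facet-defining base only involves the first factor, and that the block only involves the second. If the deviations in $S$ exceed those in $B$, then the shifts $\tau_i=\max_{x\in X}\ell(x)$ are admissible by (8), and $\operatorname{proj}_S(F)$ is the projection appearing in (2). Thus, every such block that can be recycled to a facet can also be stacked to a facet.

No product structure is needed for cliques. We call a non-empty set $Q\subseteq[n]$ a *clique* if $\sum_{i\in Q}x_i\le1$ holds on $X$. In particular, every singleton is a clique.

**Corollary 2** *Let $X$ be an independence system. Let $Q_1,\dots,Q_m$ be cliques with positive deviations such that all deviations in $Q_j$ are smaller than all deviations in $Q_{j+1}$ for $j<m$. For $j=1,\dots,m$ and $i\in Q_j$, define*

$$\gamma_i=\hat c_i-\max\Big\{\sum_{k\in Q_1\cup\dots\cup Q_{j-1}}\gamma_kx_k\;\Big|\;x\in X,\ x_i=1\Big\}.$$

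*Then, with $Q=Q_1\cup\dots\cup Q_m$, the inequality $z+\sum_{i\in Q}p_i\ge\sum_{i\in Q}\gamma_ix_i$ is facet-defining for $\mathcal C^{\mathrm{ROB}}$.*

**Proof** We use induction, starting with the facet $z\ge0$. In step $j$, we stack the incidence vector of $Q_j$ and take the maximum in the statement as the shift $\tau_i$. By (8) and the order of the deviations, we have $\tau_i<\hat c_i$. A solution $x$ attaining this maximum has $S(x)=\{i\}$ and $\underline z(x)<\hat c_i=\overline z(x)$, so it belongs to $F$. Hence, $\operatorname{proj}_{Q_j}(F)$ contains all unit vectors, and Corollary 1 applies. □

On the face $p=0$, the recursion for $\gamma$ is sequential lifting as in [8, 9]. The corollary shows that unit coefficients for $p$ turn the lifted inequality into a facet of the whole polyhedron.

**Example 2** Consider matchings in $K_{2,2}$, with edges numbered such that $\{1,4\}$ and $\{2,3\}$ are the perfect matchings, and let $\hat c_i=i$. In [3, Example 5], the inequality $z+p_2+p_3\ge2x_2+x_3$ was found by computer as a facet that is not recycled. It is the case $Q_1=\{2\}$, $Q_2=\{3\}$ of Corollary 2. The choice $Q_1=\{1,2\}$, $Q_2=\{3,4\}$ gives the facet

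$$z+p_1+p_2+p_3+p_4\ge x_1+2x_2+x_3+3x_4,$$

which is neither of the form (1) nor of the form (3).

If the deviations are positive and pairwise distinct, then Corollary 2 with singletons gives $2^n-1$ different facets for every independence system. For comparison, consider matchings in a bipartite graph with $n$ edges. By (2), a recycled facet with support $S\neq\emptyset$ comes from a facet of the matching polytope on the edge set $S$, that is, from a degree constraint. For bounded degree, there are only $O(n)$ such facets.

## 4 Strength of stacked inequalities

Many facets do not necessarily make a strong relaxation. We therefore study the closure

$$\mathcal P^{\mathrm{ST}}=\{(x,p,z)\in\mathcal P^{\mathrm{ROB}}\mid x\in\mathcal C^{\mathrm{NOM}},\ (x,p,z)\text{ satisfies all stacked inequalities}\}.$$

The following lemma approximates an arbitrary base by a stacked inequality. The idea is to build the right-hand side in small increments, so that most of them are added while the shifts are still low.

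**Lemma 2** *Let $z+\mu^\top p\ge\ell(x)$ be a base and $I=\{i\mid\mu_i\hat c_i>0\}$. For every $\alpha\ge1$ and every integer $r\ge1$,*

$$z+\sum_{i\in I}\Big(\sum_{s\in[r]}\frac{\mu_i}{\alpha r-s+\mu_i}\Big)p_i\ge\frac{\ell(x)}{\alpha}$$

*is a stacked inequality of height $r|I|$.*

**Proof** Define $\ell_0$ by $\alpha\ell_0(x)=\ell(x)-\sum_{i\in I}\mu_i\hat c_ix_i$. By (4) with $t=0$, we have $\ell_0\le0$ on $X$. Sort the pairs $(i,s)\in I\times[r]$ by non-decreasing value $s\hat c_i/r$. If $(i,s)$ is the $j$-th pair, let

$$\ell_j(x)=\ell_{j-1}(x)+\frac{\mu_i\hat c_i}{\alpha r}\,x_i.$$

The last of these functions is $\ell/\alpha$. We show that each increment is achieved by one stacking step.

Let $(i,s)$ be the $j$-th pair and $t=s\hat c_i/r$. If the index $k\in I$ occurs $s_k$ times among the first $j$ pairs, then $s_k\hat c_k/r\le\min\{t,\hat c_k\}$. Using (4), we obtain for all $x\in X$

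$$\alpha\ell_j(x)=\ell(x)-\sum_{k\in I}\mu_k\Big(\hat c_k-\frac{s_k\hat c_k}{r}\Big)x_k\le\ell(x)-\sum_{k\in I}\mu_k(\hat c_k-t)^+x_k\le t.$$

For $x_i=1$, this gives

$$\ell_{j-1}(x)\le\frac{t}{\alpha}-\frac{\mu_i\hat c_i}{\alpha r}=\frac{s-\mu_i}{\alpha r}\,\hat c_i=:\tau_i<\hat c_i.$$

Thus $\tau_i$ is an admissible shift. The number $\pi_i=\mu_i/(\alpha r-s+\mu_i)$ lies in $(0,1]$, so $\pi_ie^i$ is a block. Since $\pi_i(\hat c_i-\tau_i)=\mu_i\hat c_i/(\alpha r)$, stacking this block turns $\ell_{j-1}$ into $\ell_j$ and adds $\pi_i$ to the coefficient of $p_i$. □

For $\alpha=r=1$, the lemma shows that every valid inequality $z+\sum_{i\in Q}p_i\ge\ell(x)$ with positive deviations on $Q$ is itself stacked. For general coefficients there is a loss, which we now determine exactly.

**Theorem 3** *Let $\alpha,\beta>0$. The implication*

$$(x,p,z)\in\mathcal P^{\mathrm{ST}}\ \Longrightarrow\ (x,\beta p,\alpha z)\in\mathcal C^{\mathrm{ROB}} \tag{10}$$

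*holds for all instances if and only if $\alpha(1-e^{-\beta/\alpha})\ge1$. In particular, the smallest possible common factor $\alpha=\beta$ is $e/(e-1)$.*

**Proof** We first show sufficiency. The condition is equivalent to $\alpha>1$ and $\ln\frac{\alpha}{\alpha-1}\le\frac\beta\alpha$. Let $(x,p,z)\in\mathcal P^{\mathrm{ST}}$ and consider any base, given by $\mu$ and $\ell$. For every $r$, Lemma 2 and $p\ge0$ imply

$$\alpha z+\alpha h_r\,\mu^\top p\ge\ell(x),\qquad\text{where }h_r=\sum_{s\in[r]}\frac1{\alpha r-s}. \tag{11}$$

The Riemann sums $h_r$ converge to $\int_0^1\frac{du}{\alpha-u}=\ln\frac\alpha{\alpha-1}$. Hence $(x,\beta p,\alpha z)$ satisfies all bases. These describe $\mathcal C^{\mathrm{ROB}}$: the coefficient of $z$ in a valid inequality is non-negative, and if it is zero, then adding $\varepsilon z$ gives a multiple of a base for every $\varepsilon>0$. This proves (10).

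For necessity, let $\theta=\beta/\alpha$. Choose an integer $k>\max\{\theta,1\}$ and set $n=k^2$ and $N=n-k+1$. Consider

$$X=\Big\{x\in\{0,1\}^n\;\Big|\;\sum_{i\in[n]}x_i\ge k\Big\},\qquad\hat c\equiv1.$$

With $a=(1-\theta/k)^{k-1}$, define a point by

$$\tilde x_i=\frac kn,\qquad\tilde p_i=\frac{ka}{N},\qquad\tilde z=1-a\Big(1+\theta-\frac\theta k\Big).$$

We show that it belongs to $\mathcal P^{\mathrm{ST}}$.

Let $\xi$ be the incidence vector of a uniformly random $k$-element subset of $[n]$, so that $\tilde x=\mathbb E[\xi]\in\mathcal C^{\mathrm{NOM}}$. We say that $x\in X$ *hits* $R\subseteq[n]$ if $x_i=1$ for some $i\in R$. The probability that $\xi$ does not hit $R$ is

$$\prod_{j=0}^{k-1}\Big(1-\frac{|R|}{n-j}\Big)^+\ge f\Big(\frac{|R|}{N}\Big),\qquad\text{where }f(u)=\big((1-u)^+\big)^k.$$

The function $f$ is convex, and its tangent at $\theta/k$ is $u\mapsto1-\tilde z-kau$. Therefore,

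$$\Pr[\xi\text{ hits }R]\le\tilde z+\sum_{i\in R}\tilde p_i\qquad\text{for all }R\subseteq[n]. \tag{12}$$

The cases $|R|\le1$ show that $(\tilde x,\tilde p,\tilde z)\in\mathcal P^{\mathrm{ROB}}$.

For an affine function $\ell$, define $\ell^R(x)=1$ if $x$ hits $R$, and $\ell^R(x)=\ell(x)$ otherwise. We claim that every stacked inequality $z+\mu^\top p\ge\ell(x)$ satisfies

$$\mathbb E[\ell^R(\xi)]\le\tilde z+\mu^\top\tilde p+\sum_{i\in R}\tilde p_i\qquad\text{for all }R\subseteq[n]. \tag{13}$$

We use induction on the height. For height zero, we have $\ell\le0$ on $X$, and (13) follows from (12). Suppose that (13) holds for $(\mu,\ell)$ and that we stack a block $\pi$ to obtain the right-hand side $g(x)=\ell(x)+\sum_{i\in S}\pi_i(1-\tau_i)x_i$. For all $x\in X$, we have

$$g^R(x)\le\Big(1-\sum_{i\in S}\pi_i\Big)\ell^R(x)+\sum_{i\in S}\pi_i\,\ell^{R\cup\{i\}}(x). \tag{14}$$

Indeed, if $x$ hits $R$, then both sides equal one. Otherwise, the right-hand side equals $\ell(x)+\sum_{i\in S}\pi_i(1-\ell(x))x_i$, which is at least $g(x)$ because the shifts are admissible.

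Since $\mathbf 1\in X$, we have $\sum_{i\in S}\pi_i\le1$, so the right-hand side of (14) is a convex combination. Taking expectations and applying (13) to each term yields

$$\mathbb E[g^R(\xi)]\le\tilde z+(\mu+\pi)^\top\tilde p+\sum_{i\in R}\tilde p_i.$$

This proves the claim. The case $R=\emptyset$ of (13) shows $(\tilde x,\tilde p,\tilde z)\in\mathcal P^{\mathrm{ST}}$.

The inequality $z+\frac1k\sum_ip_i\ge1$ is valid for $\mathcal C^{\mathrm{ROB}}$, as every point of $Y$ satisfies $p_i+z\ge1$ for at least $k$ indices. Thus, (10) implies $\alpha\tilde z+\beta an/N\ge1$. For $k\to\infty$, we have $a\to e^{-\theta}$ and $n/N\to1$, and obtain

$$1\le\alpha\big(1-(1+\theta)e^{-\theta}\big)+\alpha\theta e^{-\theta}=\alpha(1-e^{-\theta}).$$

□

The constant $e/(e-1)$ is familiar from the correlation gap of submodular functions [12], and it arises here from a similar estimate of hitting probabilities.

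Moderate heights already give a constant factor. By (11), inequalities of height at most $rn$ suffice for (10) with $\alpha=\beta>1$ whenever $h_r\le1$. For $r=1$, this gives the factor $2$. If the deviations are pairwise distinct, then every step used in this case satisfies the assumption of Theorem 2. For general $r$ and $\rho=e/(e-1)$, we obtain the factor $\rho+1/r$, because then $h_r=\sum_{s=0}^{r-1}\frac1{\rho r-s}\le\int_0^1\frac{du}{\rho-u}=1$.

As $x$ is not scaled in (10), we also obtain a bound for nominal costs of arbitrary sign. Let $v^{\mathrm{NOM}}$ and $v^{\mathrm{ROB}}$ be the optimal values of NOM and ROB, and let $v^{\mathrm{ST}}$ be the infimum of the objective of ROB over $\mathcal P^{\mathrm{ST}}$.

**Corollary 3** *Every instance satisfies*

$$v^{\mathrm{ST}}-v^{\mathrm{NOM}}\ge\Big(1-\frac1e\Big)\big(v^{\mathrm{ROB}}-v^{\mathrm{NOM}}\big),$$

*and the constant is best possible.*

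**Proof** Let $(x,p,z)\in\mathcal P^{\mathrm{ST}}$ and $\rho=e/(e-1)$. Theorem 3 and $c^\top x\ge v^{\mathrm{NOM}}$ give

$$v^{\mathrm{ROB}}-v^{\mathrm{NOM}}\le c^\top x-v^{\mathrm{NOM}}+\rho\Big(\Gamma z+\sum_ip_i\Big)\le\rho\Big(c^\top x+\Gamma z+\sum_ip_i-v^{\mathrm{NOM}}\Big).$$

For tightness, take the instances from the proof of Theorem 3 with $\theta=1$, $c\equiv0$, and $\Gamma=k$. Then $v^{\mathrm{NOM}}=0$ and $v^{\mathrm{ROB}}=k$, while $(\tilde x,\tilde p,\tilde z)$ has value $(1-1/e+o(1))k$. □

## 5 Separating stacked inequalities

Lemma 2 starts from a known valid inequality and thus does not by itself provide a separation procedure. In this section, we assume that $X$ is an independence system and consider a subfamily with explicit shifts.

Choose thresholds $0=t_0<t_1<\dots<t_m$ and blocks $\pi^1,\dots,\pi^m$ such that $\pi^j$ is supported in the *window* $\{i\mid t_{j-1}<\hat c_i\le t_j\}$. The corresponding *window inequality* is

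$$z+\sum_{j\in[m]}(\pi^j)^\top p\ge\sum_{j\in[m]}\sum_{i\in[n]}\pi^j_i(\hat c_i-t_{j-1})x_i.$$

On $X$, the $j$-th block contributes at most $t_j-t_{j-1}$ to the right-hand side. Hence, the shift $t_{j-1}$ is admissible in step $j$, and window inequalities are stacked. They include (1) and (3).

**Proposition 1** *Let $X$ be an independence system with $K$ distinct positive deviation values. For $(\tilde x,\tilde p,\tilde z)\in\mathcal P^{\mathrm{ROB}}$, a most violated window inequality can be found by maximizing $K(K+1)/2$ linear functions over the set of blocks and computing a longest path in an acyclic graph with $K+1$ nodes.*

**Proof** Let $d_1<\dots<d_K$ be the positive deviation values and $d_0=0$. Rounding each threshold down to one of $d_0,\dots,d_K$ and deleting repetitions preserves the non-empty windows and does not decrease the violation. By appending a zero block, we may assume $t_m=d_K$.

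The thresholds then correspond to a path from $0$ to $K$ along arcs $(u,v)$ with $u<v$, and the blocks can be chosen independently for each arc. We give the arc $(u,v)$ the length

$$\max_{\pi\text{ block}}\ \sum_{i:\,d_u<\hat c_i\le d_v}\pi_i\big((\hat c_i-d_u)\tilde x_i-\tilde p_i\big).$$

The maximum exists because the blocks form a polytope in $[0,1]^n$, and coefficients outside the window can be set to zero. The maximum violation is the length of a longest path minus $\tilde z$. □

Each arc length is a separation problem for recycled inequalities [3, Sect. 4] with shifted deviations. By the equivalence of optimization and separation [13], it can be solved in polynomial time whenever linear functions can be optimized over $X$ in polynomial time.

Window inequalities still approximate $\mathcal C^{\mathrm{ROB}}$ within a constant, although in a weaker sense than in Theorem 3, since we now scale $x$. We do not optimize the constant.

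**Proposition 2** *Let $X$ be an independence system. If $(x,p,z)\in\mathcal P^{\mathrm{ROB}}$ with $x\in\mathcal C^{\mathrm{NOM}}$ satisfies all window inequalities, then $(x/10,p,z)\in\mathcal C^{\mathrm{ROB}}$.*

**Proof** For $v\ge0$, let $\|v\|=\max\{\pi^\top v\mid\pi\ge0,\ \pi^\top y\le1\ \forall y\in X\}$. As $X$ is an independence system, we have $\mathcal C^{\mathrm{NOM}}=\{v\ge0\mid\|v\|\le1\}$. Define $u_i=(x_i-2p_i/\hat c_i)^+$ if $\hat c_i>0$, and $u_i=0$ otherwise. For $j\in\mathbb Z$, let $u^j$ agree with $u$ on $\{i\mid2^{j-1}<\hat c_i\le2^j\}$ and be zero elsewhere. On the support of $u^j$, we have

$$(\hat c_i-2^{j-2})x_i-p_i\ge\frac{\hat c_i}2x_i-p_i=\frac{\hat c_i}2u_i\ge2^{j-2}u_i.$$

Take as positive thresholds the numbers $2^j$ for all even $j$ in a sufficiently large range, with a zero block in the first window. In the window between $2^{j-2}$ and $2^j$, use a block that attains $\|u^j\|$ and vanishes outside the support of $u^j$. This window inequality implies $z\ge\sum_{j\text{ even}}2^{j-2}\|u^j\|$. The same holds for odd $j$, and thus

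$$\sum_j2^j\|u^j\|\le8z. \tag{15}$$

Let $\odot$ denote the component-wise product. For $y\in\mathcal C^{\mathrm{NOM}}$, we have $(y,\hat c\odot y,0)\in\mathcal C^{\mathrm{ROB}}$. We also have $(y,0,t)\in\mathcal C^{\mathrm{ROB}}$ if $t\ge0$ bounds all deviations on the support of $y$. Therefore, the following weighted points lie in $\mathcal C^{\mathrm{ROB}}$:

- $(x-u,\ \hat c\odot(x-u),\ 0)$ with weight $1$,
- $(\sum_{j:\,2^j\le z}u^j,\ 0,\ z)$ with weight $1$,
- $(u^j/\|u^j\|,\ 0,\ 2^j)$ with weight $\|u^j\|$, for all $j$ with $2^j>z$ and $u^j\ne0$.

By (15), the weights sum to at most $10$, and the weighted sum of the points is $(x,p',z')$ with $p'\le2p$ and $z'\le9z$. Since $\mathcal C^{\mathrm{ROB}}$ contains the origin, it contains $(x,p',z')/10$ and hence $(x/10,p,z)$. □

No such constant exists for the families (1) and (3) together.

**Example 3** Let $Q_1,\dots,Q_K$ be disjoint sets of size $K$, and let $X$ allow at most one element from each set. For $i\in Q_j$, set $\hat c_i=2^j$ and $x_i=2^{-j}/K$, and let $p=0$ and $z=1$. Since $\hat c\odot x=\frac1K\mathbf 1\in\mathcal C^{\mathrm{NOM}}$, all recycled inequalities hold. So do the inequalities (3), whose right-hand sides consist of at most $K$ terms of value at most $1/K$. However, the window inequality with thresholds $t_j=2^j$ and the cliques $Q_j$ as blocks has right-hand side $(K+1)/2$. To reach $\mathcal C^{\mathrm{ROB}}$, the vector $x$ must be divided by at least this number.

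## 6 Conclusions

We extended recycling to an operation that can be applied on top of other valid inequalities. The dimension formula and facet characterization of [3] extend to this operation whenever block and base share no deviation value. Repeated stacking, started from valid nominal inequalities, recovers at least a fraction $1-1/e$ of the difference between the robust and the nominal optimum, and this bound is tight.

Several questions remain open. We have no comparable dimension formula for the case in which block and base share a deviation value. We also do not know whether a subfamily with a combinatorial separation procedure attains the factor $e/(e-1)$. Finally, our results are theoretical, and the effect of window inequalities within branch and cut has yet to be tested.
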